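# Optimal universal quantum speedup for testing the spectrum of a state

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a state-preparation oracle is guaranteed to help in testing the spectrum of a quantum state. Every unitarily invariant property that can be tested with $S$ copies can be tested with $\tilde{\mathcal O}(S^{3/4})$ queries, in every dimension, if the distance parameter is increased by an arbitrarily small constant. The exponent $3/4$ is optimal. The algorithm separates singular values by fermionic pair creation, which extracts each large eigenvector exactly once. The lower bound is an adversary argument on Young diagrams. We also show that learning all eigenvalues, with multiplicity, to error $\delta$ takes $\tilde\Theta(\delta^{-3/2})$ queries, and that $\tilde{\mathcal O}(S^{11/12})$ queries suffice for arbitrary spectral promise problems.

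## I. Introduction

Entropies, ranks and measures of pure-state entanglement depend on a state only through its eigenvalues. Such quantities can be estimated from copies of the state, or from a circuit that prepares it.

**Definition 1 (Purified oracle).** A unitary $O_\rho$ is a purified oracle for $\rho=\sum_{i=1}^n p_i|u_i\rangle\langle u_i|$ if
$$O_\rho|0\rangle=|\psi\rangle=\sum_i\sqrt{p_i}\,|u_i\rangle|v_i\rangle\in\mathbb C^n\otimes\mathbb C^{n'},$$
where $\{u_i\}$ and $\{v_i\}$ are unknown orthonormal families. A query is one controlled use of $O_\rho$ or $O_\rho^\dagger$. Only queries are counted.

The case $u_i=|i\rangle$ is the quantum probability oracle. For that oracle, Shin and Jeong [1] estimated Shannon entropy with $\tilde{\mathcal O}(\sqrt n/\epsilon)$ queries, using the singular value separation of [2]. They asked which other testing and estimation problems, including those about density matrices, benefit from this approach. Multi-level algorithms have since been found for many additive functionals [3,4].

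Sample-to-query lifting [5,6] limits all such gains. A problem that needs $S$ copies needs $\Omega(\sqrt S)$ queries, and this gives many nearly tight bounds [7,8]. We study the converse question: how large a speedup is guaranteed for *every* property of the spectrum?

A *spectral property* is a set $\mathcal P$ of states closed under unitary conjugation. An $\epsilon$-tester accepts states in $\mathcal P$ and rejects states at trace distance at least $\epsilon$ from $\mathcal P$, each with probability at least $2/3$. Let $\mathsf S_\epsilon(\mathcal P)$ and $\mathsf Q_\epsilon(\mathcal P)$ be the optimal numbers of copies and queries.

**Theorem 1 (Main Theorem).** For every spectral property $\mathcal P$ and all $0<\epsilon'<\epsilon\le1$,
$$\mathsf Q_\epsilon(\mathcal P)=\tilde{\mathcal O}\!\left(\frac{\mathsf S_{\epsilon'}(\mathcal P)^{3/4}}{\epsilon-\epsilon'}\right).$$
The hidden factor is polylogarithmic in $\mathsf S_{\epsilon'}(\mathcal P)$ and independent of the dimension. The exponent is optimal: there are properties $\mathcal P_r$ with $\mathsf Q_{1/10}(\mathcal P_r)=\Omega(r)$ and $\mathsf S_{\epsilon'}(\mathcal P_r)=\mathcal O(r^{4/3})$ for every fixed $\epsilon'>0$.

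The same methods give two further results.

**Theorem 2.** In unrestricted dimension, estimating every entry of the sorted spectrum within $\delta$ takes $\tilde\Theta(\delta^{-3/2})$ queries.

**Theorem 3.** The acceptance probability of any unitarily invariant test on $S$ copies can be estimated within $0.1$, with probability $0.9$, using $\tilde{\mathcal O}(S^{11/12})$ queries.

Theorem 3 needs no slack in the distance, so it applies to every entropy at every precision. It has no analogue for label-invariant promise problems about distributions. For a string $x\in\{0,1\}^n$, output $(i,bx_i)$ with $i\in[n]$ and $b\in\{0,1\}$ uniform. The parity of the support size can be found from $\mathcal O(n\log n)$ samples, but it needs $\Omega(n)$ queries [9].

**Table I.** Query bounds, where $S$ is the copy complexity.

| Problem | Earlier bounds | This paper |
|---|---|---|
| Any spectral property, constant slack | $\Omega(\sqrt S)$ [6], $\mathcal O(S)$ | $\tilde{\mathcal O}(S^{3/4})$, optimal exponent |
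| All eigenvalues within $\delta$ | $\tilde{\mathcal O}(\delta^{-2})$, from copies [10] | $\tilde\Theta(\delta^{-3/2})$ |
| Any spectral promise problem | $\Omega(\sqrt S)$ [6], $\mathcal O(S)$ | $\tilde{\mathcal O}(S^{11/12})$ |

Several ideas come from earlier work. Treating large probabilities individually and small ones through their moments goes back to Valiant [11] and to local moment matching [12]. Moment matching for particular ensembles of quantum states was developed in [8,13], whereas we need it for arbitrary fixed spectra. The hard pair of spectra for Theorem 1 is the warm-up example of [13], where its copy complexity was studied.

Section II collects the tools. Section III gives the algorithm, Section IV the lower bound, and Section V some open problems. The upper-bound proofs are in the Appendix.

## II. Preliminaries

Throughout, $S$ is sufficiently large, $L=\lceil6\log_2S\rceil$ and $\Lambda=L^{10}$. The notation $\tilde{\mathcal O}$ hides powers of $L$. An error is *negligible* if it is at most $S^{-C}$, where the constant $C$ can be chosen as large as we wish.

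### A. Weak Schur sampling

For a list $x$ of complex numbers and a partition $\lambda$, let
$$P_x(\lambda)=e^{-S\sum_ix_i}\,\frac{S^{|\lambda|}}{|\lambda|!}\,d_\lambda\,s_\lambda(x).$$
Here $s_\lambda$ is the Schur polynomial, and $d_\lambda$ is the dimension of the corresponding representation of the symmetric group. The map $x\mapsto P_x$ is a symmetric entire function with values in $\ell_1$, and $\sum_\lambda P_x(\lambda)=1$.

For $x\ge0$, $P_x$ is the law of weak Schur sampling on $\mathrm{Poisson}(S\|x\|_1)$ copies of a state with spectrum $x/\|x\|_1$. A tester for a spectral property may be assumed to be unitarily invariant, and hence to post-process this measurement [10]. Suppose it uses at most $S/4$ copies and $\|x\|_1\ge1/2$. Then its acceptance probability is
$$\sum_\lambda f(\lambda)P_x(\lambda)\pm e^{-\Omega(S)}\tag{1}$$
for a fixed function $f$ with values in $[0,1]$.

By the Littlewood–Richardson rule, $P_{x\cup y}$ is the image of $P_x\otimes P_y$ under a Markov kernel that does not depend on $x$ or $y$. Markov kernels contract both $\|\cdot\|_1$ and $\chi^2(Q\|P)=\sum|Q-P|^2/P$, also when $Q$ is complex.

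### B. Quantum signal processing and phase estimation

A function has *bandwidth* $B$ if $|f^{(l)}|\le A(AB)^l(l!)^2$ for all $l\ge0$, where $A=\tilde{\mathcal O}(1)$. This is a Gevrey condition. It is preserved by products, by $f\mapsto e^{if}$, and by composition with a fixed analytic function on a compact part of its domain.

A *bump* is a smooth function with values in $[0,1]$. Bumps that change from $0$ to $1$ over a length $w$ exist with bandwidth $1/w$. For $1\le B\le\mathrm{poly}(S)$, a $2\pi$-periodic function of bandwidth $B$ is negligibly close to its Fourier truncation of degree $\tilde{\mathcal O}(B)$. Theorem 2 of Low and Chuang [14] therefore gives the following.

**Lemma 1.** Let $h$ be real and odd, with bandwidth $B$ on $[-2,2]$. There is a product of $\tilde{\mathcal O}(B)$ factors $e^{i\phi Z}e^{ixX/2}e^{-i\phi Z}$, with angles independent of $x$, that is negligibly close to $e^{ih(x)X}$ for all $|x|\le1$.

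We also use Hamiltonian simulation. Given a block encoding of $H/\alpha$, one can implement $e^{i\tau H}$ with negligible error using $\tilde{\mathcal O}(1+\alpha|\tau|)$ calls [15].

Finally, we use Jordan's method [16] with a Gaussian window. Suppose that we can apply the phase $\exp(i\sum_{b\le D}t_by_b)$ controlled on numbers $|t_b|=\tilde{\mathcal O}(1)$, where $D,|y_b|\le\mathrm{poly}(S)$. Prepare each control in a truncated and finely discretized wave function $e^{-\sigma^2t^2}$, with $\sigma=L^{-2}$. Apply the phase once and measure in the Fourier basis. Up to negligible error, this returns each $y_b$ with independent $\mathcal N(0,\sigma^2)$ noise. We call this *reading* the $y_b$. Except with negligible probability, all readings are within $1/10$ of the true values.

## III. Upper bound

### A. Singular value separation with Pauli blocking

We store eigenvectors as fermions. For $J\subseteq[n]$, let $|J\rangle=\bigwedge_{i\in J}u_i$. Define
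$$M(\nu)=\sum_{p_i\le\nu}p_i,\qquad k(\nu)=\min\{1/\nu,\sqrt S\}.$$
Call $\nu$ *admissible* if $1/\nu=\tilde{\mathcal O}(S)$ and $M(\nu')=\tilde{\mathcal O}(S\nu'^2)$ for all $\nu'\ge\nu$. Admissibility survives dividing $\nu$ by a constant. Summing over dyadic intervals shows that only $\tilde{\mathcal O}(k(\nu))$ eigenvalues exceed an admissible $\nu$.

**Lemma 2.** Let $\nu=\mathcal O(1)$ be admissible and let $|J|\le N\le\mathrm{poly}(S)$. Each of the following can be done with negligible error using $\tilde{\mathcal O}\big(k(\nu)\sqrt{k(\nu)+N}\big)$ queries.

1. *Extraction.* Map $|J\rangle$ to a superposition of states $|J\cup J'\rangle$, with $J'$ recorded in auxiliary registers. Every $i\in J'$ has $p_i>\nu/2$, and every $i\notin J\cup J'$ has $p_i\le\nu$.
2. *Phase.* Multiply $|J\rangle$ by $\exp\big(i\sum_{j\notin J}g(p_j/\nu)\big)$. Here $g$ is any real function of bandwidth $1$ that vanishes at $0$ and on $[2,\infty)$.

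The idea is that the oracle implements a pair-creation Hamiltonian in which each unoccupied eigenvector behaves as a separate qubit. Occupied eigenvectors are inert by the Pauli principle. Filling the large ones first makes even eigenvalues near $1/S$ accessible at cost $\tilde{\mathcal O}(S^{3/4})$.

**Lemma 3.** Suppose in addition that $p_i\le\nu$ for all $i\in J$, and that $1/\mathrm{poly}(S)\le w\le\nu$. Consider real functions of bandwidth $1/w$ that vanish on $(-\infty,0]$. Each of the following can be done with negligible error using $\tilde{\mathcal O}\big(\frac\nu w\,k(\nu)\sqrt{k(\nu)+N}\big)$ queries.

1. *Splitting by a bump $\chi$.* Map $|J\rangle$ to a superposition of states $|J\setminus J'\rangle|J'\rangle$. The set $J'$ contains every $i\in J$ with $\chi(p_i)=1$ and no $i$ with $\chi(p_i)=0$.
2. *Reading.* Read all the sums $\sum_{i\in J}f_b(p_i)$, for functions $f_b$ with disjoint supports, leaving $|J\rangle$ unchanged.

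Our algorithm never merges registers that have been split. A measurement of the sets produced by extraction and splitting therefore commutes with the later steps, and we analyze these sets as classical random variables.

### B. What copies can resolve

**Definition 2 (Cell).** Let $w\ge S^{-2}$, and let $c=0$ or $c\ge S^{-2}$. A *cell* is a list $\theta$ of numbers in $[c,c+w]$, with sum at most $1$, that is either

- *dense:* $\sum_i\theta_i\ge\Lambda(Sw^2+c+w)$, or
- *narrow:* $c\ge\Lambda Sw^2$.

Let $K$ be the smaller of $L$ and the length of $\theta$. The moments of the cell are
$$m_j(\theta)=\sum_i\Big(\frac{\theta_i-c}{w}\Big)^j,\qquad 1\le j\le K.$$

Given $y\in\mathbb C^K$, there is a unique way, up to order, to replace the first $K$ entries of $\theta$ by complex numbers so that the moments become $y$. Let $T_\theta(y)$ be the measure $P$ of the resulting list. It is entire in $y$, and $T_\theta(m(\theta))=P_\theta$.

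**Lemma 4.** Let $\theta$ be a cell, and let $\theta'$ be a list of the same length in the same interval. Suppose that $m(\theta')$ and $y\in\mathbb C^K$ are both within $1$ of $m(\theta)$ in $\ell_\infty$. Then:

1. $\|T_\theta(y)-T_{\theta'}(y)\|_1\le S^{-3}$.
2. $\|T_\theta(y)-P_\theta\|_1=\mathcal O(1/L)$. If $c>0$, then also $\chi^2(T_\theta(y)\|P_\theta)=\mathcal O(1/L^2)$.

In particular, taking $y=m(\theta')$ gives $\|P_\theta-P_{\theta'}\|_1=\mathcal O(1/L)$.

### C. Main algorithm

**Algorithm 1.**

1. *Cutoff.* Fix a bump $\chi$ that equals $1$ on $[0,1/4]$ and $0$ beyond $1/2$. For $w=1,\frac12,\frac14,\dots$, read $\sum_i(p_i/w)\chi(p_i/w)$ using Lemma 2 with $J=\emptyset$.
   - If the reading is at least $2\Lambda(Sw+1)$, stop with $\nu_0=w$. This is the *dense case*.
   - Otherwise, if $w\le1/(\Lambda^2S)$, stop with $\nu_0=w/4$. This is the *light case*.
2. *Extraction.* Extract at scale $\nu_0$, starting from $|\emptyset\rangle$, to obtain $|I\rangle$. Call $(p_i)_{i\in I}$ the *head* and $\theta^0=(p_i)_{i\notin I}$ the *tail*.
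3. *Tail.* In the dense case, read the first $L$ moments of $\theta^0$ on $[0,\nu_0]$, using Lemma 2 with $J=I$.
4. *Separation.* For $\mu=1,\frac12,\dots,\nu_0$, split off a register $|J_\mu\rangle$ by a bump that equals $1$ on $[\mu/2,\mu]$ and $0$ below $\mu/4$. The eigenvalues in $J_\mu$ lie in $[\mu/4,\mu]$.
5. *Windows.* Apply the following subroutine to each $|J_\mu\rangle$.

**Subroutine $\mathrm{Sort}(w)$, for $w\le\mu/32$.** Consider the integers $b$ for which $[b,b+1]w$ meets $[\mu/4,\mu]$. For each residue class modulo $8$ in turn, process all $b$ in that class together.

- (a) Read $\sum_{i\in J_\mu}\chi_b(p_i)$, where the bump $\chi_b$ equals $1$ on $[b,b+1]w$ and is supported in $[b-1,b+2]w$. Select some of the $b$.
- (b) Split off a new register by a bump that equals $1$ on $[b-1,b+2]w$ for each selected $b$, and is supported in the corresponding intervals $[b-2,b+3]w$.
- (c) For each selected $b$, read the number and the moments of the new register's eigenvalues in $[b-2,b+3]w$. Round the number to an integer.

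To read a moment, we cut off its polynomial within a $1/L$ fraction of the interval's length beyond each end. The resulting function has the required bandwidth.

For Theorem 1, Step 5 is one call of $\mathrm{Sort}\big((\epsilon-\epsilon')\mu/160\big)$ with every $b$ selected. The tester accepts if some member of $\mathcal P$ is consistent with the data. Thus the quantum part does not depend on $\mathcal P$, and one run serves all properties with the same copy budget. Appendices 4 and 5 give the analysis.

## IV. Lower bound

Lifting cannot prove a bound above $\sqrt S$, so we use the adversary method [17] directly. The representation theory used here can be found in [18].

**Theorem 4.** Let $r,r_1,r_2$ be positive integers with $1/r_1+1/r_2=1/r$, and let $R=r_1r_2$. Consider distinguishing the following two spectra, with success probability $0.6$ in each case:

- (0) the uniform spectrum of rank $r$;
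- (1) the spectrum of the reduced state of a Haar-random unit vector in $\mathbb C^{r_1}\otimes\mathbb C^{r_2}$.

In sufficiently large dimension, this takes $\Omega(\sqrt R)$ queries.

*Proof.* We may assume that $r$ is large. Since $(r_1-r)(r_2-r)=r^2$, we have $R\le r(r+1)^2\le4r^3$. Below, $o(1)$ refers to $n\to\infty$ with $r$ fixed.

**The ensembles.** In case $0$, let $G=I_r/\sqrt r$. In case $1$, let $G$ be a uniformly random $r_1\times r_2$ matrix of unit Frobenius norm. Put $z=UGV\in\mathbb C^{n\times n}$, where $U$ and $V$ have independent complex Gaussian entries of variance $1/n$. The state $\psi$ is obtained from $z$ by replacing $U$ and $V$ with their polar parts. It has the required spectrum.

Let $\mathcal H_e$ be the $L^2$ space of ensemble $e\in\{0,1\}$. Multiplication by $\psi$ is an isometry $M_e:\mathcal H_e\to\mathbb C^{n\times n}\otimes\mathcal H_e$. Take $|0\rangle$ orthogonal to $\mathbb C^{n\times n}$, and use the oracle that exchanges $|0\rangle$ and $\psi$:
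$$O_e=I-(|0\rangle-M_e)(|0\rangle-M_e)^\dagger.\tag{2}$$

For vector-valued polynomials of bounded degree, the $L^4$ and $L^2$ norms are comparable uniformly in $n$, by hypercontractivity. Also $\|\psi-z\|_F\to0$ and $\|U\|,\|V\|\to1$ in $L^4$. On such polynomials we may therefore replace $\psi$ by $z$ at a cost of $o(1)$ in operator norm.

**Multiplication by $\psi$.** The Fock space of holomorphic polynomials in $z$ splits as $\bigoplus_\lambda\mathcal F_\lambda$ into inequivalent irreducible representations of $\mathrm U(n)\times\mathrm U(n)$. Let $k=|\lambda|$. By Wick's formula, the squared $\mathcal H_e$ norm on $\mathcal F_\lambda$ is the squared Fock norm times the eigenvalue at $\lambda$ of the central element
$$n^{-2k}\sum_{\pi\in S_k}\mathbb E\operatorname{tr}\big(\pi\,(GG^\dagger)^{\otimes k}\big)\,\pi.$$
By Jucys's identity, $\sum_\pi t^{\mathrm{cycles}(\pi)}\pi$ has eigenvalue $\prod_{\square\in\lambda}(t+c_\square)$, where $c_\square$ is the content of the box. It follows that adding a box of content $c$ to $\lambda$ multiplies the weight by $\phi_e/n^2$, where
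$$\phi_0=1+\frac cr,\qquad\phi_1=\frac{(r_1+c)(r_2+c)}{R+k}=\frac{\phi_0+c^2/R}{1+k/R}.\tag{3}$$

Rescale each $\mathcal F_\lambda$ of positive weight to obtain an isometric embedding $E_e$ into $\mathcal H_e$. In bounded degree,
$$M_eE_e=E_eV_e+o(1),\qquad V_e=\sum_{\lambda,\square}\sqrt{\phi_e}\,B_{\lambda,\square},\tag{4}$$
where $B_{\lambda,\square}:\mathcal F_\lambda\to\mathbb C^{n\times n}\otimes\mathcal F_{\lambda+\square}$ is a component of multiplication by $z/n$.

By Schur's lemma, these components have orthogonal ranges and each $B_{\lambda,\square}^\dagger B_{\lambda,\square}$ is a scalar. Its trace is $n^{-2}(k+1)(d_\lambda/d_{\lambda+\square})\dim\mathcal F_{\lambda+\square}$. By the hook-content formula, the scalar is $(1+c/n)^2\pi_\lambda(\square)$, where
$$\pi_\lambda(\square)=\frac{d_{\lambda+\square}}{(k+1)d_\lambda}$$
is the Plancherel transition probability. Hence, for any coefficients $a$ supported in bounded degree,
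$$\Big\|\sum_{\lambda,\square}a(\lambda,\square)B_{\lambda,\square}\Big\|^2=(1+o(1))\max_\lambda\mathbb E_{\pi_\lambda}|a|^2.\tag{5}$$

We also need
$$\mathbb E_{\pi_\lambda}c^4=3\sum_{\square\in\lambda}c_\square^2+\binom{k+1}2.\tag{6}$$
To see this, expand $\big(\sum_{t\le k}(t,k+1)\big)^4$ and keep the terms that fix $k+1$. They give $2k^2-k$ plus three times the sum of all 3-cycles, and that sum has eigenvalue $\sum c_\square^2-\binom k2$.

**Multiplication by $\psi^\dagger$.** We claim that, in bounded degree,
$$\|M_e^\dagger E_e-E_eV_e^\dagger\|\le R^{-1/2}+o(1).\tag{7}$$
By (4), it suffices to prove the following for each matrix-valued holomorphic polynomial $F(z)$: the function $\operatorname{tr}(z^\dagger F)$ is within $(R^{-1/2}+o(1))\|F\|$ of a holomorphic polynomial in $z$.

For a standard complex Gaussian vector $g$ and holomorphic polynomials $f_\alpha$, integration by parts gives
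$$\Big\|\sum_\alpha(\bar g_\alpha-\partial_\alpha)f_\alpha\Big\|^2=\sum_\alpha\|f_\alpha\|^2.\tag{8}$$
Apply (8) to $U$ and then to $V$. It shows that $U^\dagger FV^\dagger$ is within $o(\|F\|)$ of its projection $H$ onto polynomials holomorphic in $U$ and $V$. Moreover, $H$ is holomorphic in $G$ and $\|H\|\le(1+o(1))\|F\|$.

In case $1$, apply (8) to a homogeneous part $H_l$ of degree $l$ in $G$, and integrate out the radius. On the unit sphere, $\operatorname{tr}(G^\dagger H_l)$ is then within $\|H_l\|/\sqrt{R+l}$ of the holomorphic polynomials. Different degrees contribute orthogonally.

So in both cases, $\operatorname{tr}(z^\dagger F)$ is within the stated distance of its projection onto polynomials holomorphic in all the random matrices. This projection is invariant under the unitary changes of the inner bases that preserve $UGV$. By the first fundamental theorem of invariant theory, it is a polynomial in $z=UGV$. This proves (7).

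**The adversary operator.** Let $\omega$ act on $\mathcal F_\lambda$ as the scalar
$$\omega(\lambda)=\max\Big\{0,\;1-\frac{1000}R\Big(k^2+\sum_{\square\in\lambda}c_\square^2\Big)\Big\},$$
and set $\Gamma=E_1\omega E_0^\dagger$. Then $\|\Gamma\|\le1$.

The coefficients of $\omega V_0-V_1\omega$ vanish when $\omega(\lambda)=0$. Otherwise $\sum c_\square^2\le r^3/250$, which forces every addable box to have $|c|\le r/2$. By (3), the coefficients are then $\mathcal O((c^2+k+1)/R)$. Equations (5) and (6) give
$$\|\omega V_0-V_1\omega\|=\mathcal O(R^{-1/2}),$$
and the same holds with $0$ and $1$ exchanged. Together with (4) and (7), this bounds both $\Gamma M_0-M_1\Gamma$ and $\Gamma M_0^\dagger-M_1^\dagger\Gamma$ by $\mathcal O(R^{-1/2})$. By (2),
$$\|\Gamma O_0-O_1\Gamma\|=\mathcal O(R^{-1/2}).$$

Let $\xi_t^e$ be the algorithm's state after $t$ queries, viewed as a function of the input in ensemble $e$. The quantity $\langle\xi^1_t|\Gamma|\xi^0_t\rangle$ starts at $1$. It is unchanged by input-independent unitaries and changes by $\mathcal O(R^{-1/2})$ per query. Splitting the final states according to the output shows that it ends with modulus at most $2\sqrt{0.24}<1$. Hence $\Omega(\sqrt R)$ queries are needed. ∎

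*Lower bound in Theorem 2.* Take $r=\lfloor1/(4\delta)\rfloor$, $r_1=r+1$ and $r_2=r(r+1)$. The $(r+1)$st eigenvalue is $0$ in case $0$. In case $1$ it is at least $0.9/r>2\delta$ with high probability, by concentration of the singular values of a wide Gaussian matrix. Theorem 4 gives $\Omega(\delta^{-3/2})$. ∎

*Optimality in Theorem 1.* Let $\mathcal P_r$ consist of the states with uniform spectrum of rank $r$, and take $r_1=r_2=2r$. By the Marchenko–Pastur law, the smallest $r$ nonzero eigenvalues in case $1$ have total mass tending to $0.106\ldots$ in probability. Thus $\mathsf Q_{1/10}(\mathcal P_r)=\Omega(r)$.

For the copy bound, estimate $F_j=\operatorname{tr}\rho^j$ by the average of all $j$-cycles on $N$ copies, as in [19]. Counting pairs of overlapping cycles gives variance
$$\mathcal O\Big(\frac{F_3}N+\frac1{N^2}\Big)\ \text{ for }j=2,\qquad\mathcal O\Big(\frac{F_5}N+\frac{F_3+F_2^2}{N^2}+\frac1{N^3}\Big)\ \text{ for }j=3.$$
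We have $F_2^2\le F_3\le F_2^{3/2}$ and $F_5\le F_3^{5/3}$. So $N=\mathcal O(r^{4/3})$ copies estimate $F_2$ and $F_3$ within any fixed fraction of $\max\{F_j,r^{1-j}\}$.

Accept if $rF_2$ and $r^2F_3$ both appear close to $1$, as they do on $\mathcal P_r$. If both are close to $1$, then
$$\Delta=r^2F_3-2rF_2+1=\sum_ip_i(rp_i-1)^2$$
is small. The eigenvalues below $1/(2r)$ have mass at most $4\Delta$, and the others satisfy $\sum|p_i-1/r|\le2\sqrt\Delta$. Hence $\rho$ is $\mathcal O(\sqrt\Delta)$-close to $\mathcal P_r$. ∎

## V. Discussion

Up to logarithmic factors and constant slack in the distance, the query complexity of every spectral property lies between the powers $1/2$ and $3/4$ of its copy complexity. Testing whether a state is maximally mixed on an unknown subspace attains the upper exponent. Several questions remain open.

- What is the optimal exponent for arbitrary spectral promise problems? Our results place it in $[3/4,11/12]$.
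- What is the optimal dependence on $\epsilon-\epsilon'$ in Theorem 1?
- For which properties can the classical consistency check be made efficient?
- Is there a similar theorem for joint properties of two states, such as fidelity and relative entropy?

## Appendix: Proofs of Theorems and Lemmas

### 1. Proof of Lemma 2

**The Hamiltonian.** Adjoin an empty register $\bigwedge\mathbb C^{n'}$. Let $a^\dagger$ and $b^\dagger$ be the fermionic creation operators of the two registers, and define
$$C^\dagger=\sum_i\sqrt{p_i}\;a^\dagger(u_i)\otimes b^\dagger(v_i),\qquad H=C+C^\dagger.$$
The map $u\otimes\xi\mapsto u\wedge\xi$ has norm at most $\sqrt{l+1}$ on $l$-particle states $\xi$. Truncate the two registers to $N_a$ and $N_b$ particles. Then $C^\dagger/\sqrt{N_aN_b}$ appends $|\psi\rangle$ and applies a known contraction. So evolution under the truncated $H$ for time $\tau$ costs $\tilde{\mathcal O}(1+\tau\sqrt{N_aN_b})$ queries.

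The pair operators for different $i$ commute, because the two fermionic signs cancel. Starting from $|J\rangle|\emptyset\rangle$, those with $i\in J$ act as zero. Each $i\notin J$ is a qubit whose states are "pair absent" and "pair present", and
$$H=\sum_{i\notin J}\sqrt{p_i}\,X_i.$$
A phase proportional to the auxiliary particle number rotates all these qubits about $Z$ and needs no queries.

Suppose that all $i\notin J$ have $p_i\le\nu'$, where $\nu'\ge\nu$. We can then run a sequence from Lemma 1, with bandwidth $1$, on all the qubits at once, with $x_i=\sqrt{p_i/\nu'}$. The total evolution time is $\tau=\tilde{\mathcal O}(\nu'^{-1/2})$.

At every moment the qubits are excited independently, each with probability at most $p_i\tau^2$. On $l$-pair states, $H$ has norm $\mathcal O(\sqrt{l+1})$. By Chernoff's bound and Duhamel's formula, truncation at
$$N_b=\tilde{\mathcal O}\big(1+M(\nu')/\nu'\big),\qquad N_a=N+\tilde{\mathcal O}(k(\nu))$$
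causes negligible error. This value of $N_a$ also leaves room for all particles added by the extraction below. Admissibility gives $N_b/\nu'=\tilde{\mathcal O}(k(\nu)^2)$. Hence a sequence costs $\tilde{\mathcal O}\big(k(\nu)\sqrt{k(\nu)+N}\big)$ queries.

**Extraction.** Let $\nu'$ decrease through the values $2^j\nu$, from the smallest one that is at least $1$ down to $2\nu$. For each value, use a new auxiliary register and apply $e^{ih(x)X}$, where $h=0$ on $[0,1/2]$ and $h=\pi/2$ on $[1/\sqrt2,1]$. This fills every empty mode with $p_i\ge\nu'/2$ and none with $p_i\le\nu'/4$. So the hypothesis on empty modes holds for the next round.

**Phase.** First extract at scale $4\nu$. This fills only modes on which $g$ vanishes. Put $x=\sqrt{p/4\nu}$ and write $g(p/\nu)=x^2\vartheta(x)$, where $\vartheta$ is even and has bandwidth $1$.

For small $s$, the equations $\cos\alpha=\cos s^2-\sin s^2$ and $\tan2\beta=\sqrt2\tan\alpha$ define odd analytic functions $\alpha(s)$ and $\beta(s)$. Direct multiplication gives
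$$e^{is^2Z}=e^{-i\pi Z/4}\,e^{i\beta Y}\,e^{i\pi Z/8}\,e^{i\alpha X}\,e^{i\pi Z/8}\,e^{-i\beta Y}.$$
The $Z$ angles on the right sum to zero, so implementing them by particle-number phases adds no global phase.

Let $s_\pm=x(1\pm\vartheta)/(2q)$, where $q=\tilde{\mathcal O}(1)$ is an integer large enough to make $s_\pm$ small. These functions are odd, and $q^2(s_+^2-s_-^2)=x^2\vartheta$. So $\tilde{\mathcal O}(1)$ uses of Lemma 1 apply $e^{ig(p_i/\nu)Z}$ to each empty mode. The resulting phase is the same in every branch of the extraction, and we finish by undoing the extraction.

**Independence of the dimension.** The number of modes is unbounded, so we must check that their errors are summable. Only $\mathrm{poly}(S)$ modes have $x\ge1/2$.

For $|x|\le1/2$, let $e(x)$ be the difference between the actual and intended amplitudes of "pair absent". The intended amplitude has modulus $1$. The function $e$ is even and $e(0)=0$. Also $|e^{(4)}|=\tilde{\mathcal O}(1)$, and $|e|\le\eta$ for a negligible $\eta$. Taylor expansion, evaluated at $x=\eta^{1/4}$, gives $|e''(0)|=\tilde{\mathcal O}(\sqrt\eta)$. Hence $|e(x)|=\tilde{\mathcal O}(\sqrt\eta\,x^2)$ throughout. Since $\sum_ix_i^2\le1/\nu$, the total error is negligible.

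Finally, the truncated evolutions conserve, for each mode, its occupation minus its total auxiliary occupation. Errors for different $J$ are therefore orthogonal, and the lemma also holds on superpositions of sets $J$. ∎

### 2. Proof of Lemma 3

View two registers as $\bigwedge(\mathbb C^n\otimes\mathbb C^2)$, so that each particle carries a qubit naming its register. Applying the same unitary to all these qubits needs no queries.

Choose $g$ with $g(x)=x/2$ on $[0,1]$. Apply Lemma 2 with $-g$ to the first register and with $g$ to the second. The phases that do not depend on the occupied sets cancel, and qubit $i$ undergoes $e^{i(p_i/\nu)Z/2}$.

Given $f$, apply Lemma 1 to the odd function $f(\nu x)-f(-\nu x)$, using Hadamard gates to exchange $X$ and $Z$. With $\tilde{\mathcal O}(\nu/w)$ of the steps above, this implements $e^{if(p_i)X}$ or $e^{if(p_i)Z}$ on all the qubits. Splitting is the first operation with $f=\frac\pi2\chi$. Reading uses the second with $f=\sum_bt_bf_b$, where the rotation angles are controlled on $(t_b)$. ∎

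### 3. Proof of Lemma 4

We first show that a few eigenvalues can be moved far into the complex plane with little effect. The argument combines the second-moment method with a rank-one perturbation that changes a single eigenvalue, as in Brauer's theorem.

**Step 1: a second-moment bound.** Let $A=\operatorname{diag}(a)$ with all $a_i>0$. Let $Z$ be a complex matrix, let $x$ be the spectrum of $A+Z$, and put $W_{ij}=S|Z_{ij}|^2/a_i$. If $W$ has spectral radius less than $1$, then
$$1+\chi^2(P_x\|P_a)\le1/\det(I-W).\tag{9}$$

To prove this, let $Y_l=\mathbb E\,(D(A+Z)D^{-1})^{\otimes l}$, where $D$ is diagonal with independent uniform phases. For the Schur–Weyl projector $\Pi_\lambda$, we have $d_\lambda s_\lambda(x)=\operatorname{tr}(\Pi_\lambda Y_l)$. By Cauchy–Schwarz,
$$|\operatorname{tr}\Pi_\lambda Y_l|^2\le\operatorname{tr}(\Pi_\lambda A^{\otimes l})\,\operatorname{tr}\big(\Pi_\lambda Y_l^\dagger(A^{-1})^{\otimes l}Y_l\big).$$
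Sum over $\lambda$ and $l$ with the Poisson weights. The terms in $\operatorname{tr}A$ and $\operatorname{tr}Z$ cancel, leaving
$$1+\chi^2(P_x\|P_a)\le\mathbb E\exp\Big(\sum_{i,j}W_{ij}\zeta_i\bar\zeta_j\Big)=\sum_{\mathbf n}\frac1{\mathbf n!}\,[\zeta^{\mathbf n}]\prod_i\Big(\sum_jW_{ij}\zeta_j\Big)^{n_i},$$
where the expectation is over independent uniform phases $\zeta_i$. Dropping the factorials gives (9), by MacMahon's master theorem.

**Step 2: moving one eigenvalue.** Let $a_0>0$. Let $R_1,\dots,R_L$ be disjoint sets of further indices, whose entries $a_i>0$ lie within $w$ of $a_0$. Suppose that their masses $M_l=\sum_{i\in R_l}a_i$ are at least $M'$, where $M'\ge2Sw^2$ and $2^{-L}M'\le a_0$. Let $x$ be the list $a$ with $a_0$ replaced by $x_0\in\mathbb C$. Then
$$1+\chi^2(P_x\|P_a)\le\big(1-3S|x_0-a_0|^2/M'\big)^{-1},\tag{10}$$
provided the expression in parentheses is positive.

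Put $R_{L+1}=\{0\}$, $M_{L+1}=a_0$ and $y_l=\sum_{i\in R_l}(a_i/M_l)e_i$. Define
$$Z_0=\sum_{l\le L}\sum_{j\in R_l}(a_0-a_j)\,y_{l+1}e_j^T,\qquad Z=Z_0+(x_0-a_0)\,y_1\mathbf 1^T.$$
The matrix $A+Z_0$ is triangular and satisfies $\mathbf 1^T(A+Z_0)=a_0\mathbf 1^T$. By the matrix determinant lemma,
$$\det(t-A-Z)=\det(t-A)\,\frac{t-x_0}{t-a_0}.$$
So $A+Z$ has spectrum $x$.

The two summands of $Z$ occupy different rows. Thus $W=W_0+v\mathbf 1^T$, where $W_0$ is nilpotent and $v$ is supported on $R_1$, and
$$\det(I-tW)=1-\sum_{l=0}^Lt^{l+1}\,\mathbf 1^TW_0^lv,\qquad0\le\mathbf 1^TW_0^lv\le\frac{S|x_0-a_0|^2(Sw^2)^l}{M_1\cdots M_{l+1}}.$$
These coefficients sum to at most $3S|x_0-a_0|^2/M'$. So the determinant has no zero with $|t|\le1$, and (9) gives (10).

**Step 3: moving $L+1$ eigenvalues.** Let $\xi$ be a list in $[c,c+w]$. If the cell is not narrow, assume that $\xi$ has sum at least $\frac12\Lambda(Sw^2+c+w)$. Let $a$ be a list of at most $L+1$ numbers in $[c,c+w]$, each at least $S^{-2}$. Let $x$ be a complex list of the same length with $|x_i-c|\le L^2w$. Then
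$$\chi^2(P_{x\cup\xi}\|P_{a\cup\xi})=\mathcal O(L^{-2}).\tag{11}$$

For a narrow cell, each coordinate has $\chi^2(P_{(x_i)}\|P_{(a_i)})=e^{S|x_i-a_i|^2/a_i}-1=\mathcal O(L^{-6})$.

Otherwise, put $M'=L^7(Sw^2+c+w)$, which is at most $1$. Greedily choose $L(L+1)$ disjoint parts of $\xi$ with masses in $[M',2M']$, and assign $L$ of them to each coordinate. By (10), each coordinate together with its parts contributes $\mathcal O(L^{-3})$.

In both cases, (11) follows because $1+\chi^2$ is multiplicative and $\chi^2$ contracts under Markov kernels.

**Step 4: part 2 of the lemma.** Use normalized coordinates $(\theta_i-c)/w$. If $K$ complex numbers have power sums bounded by $Y^j$ for $j\le K$, then Newton's identities bound their elementary symmetric functions by $Y^j$. The numbers therefore have modulus at most $2Y$.

It follows that the replaced entries in $T_\theta(y)$ have normalized modulus at most $2K+2$. Apply (11), taking $\xi$ to be the remaining entries. With all $a_i=c+w$, both $T_\theta(y)$ and $P_\theta$ are within $\mathcal O(1/L)$ of $P_{a\cup\xi}$ in $\ell_1$. If $c>0$, we may instead take $a_i=\theta_i$, which gives the $\chi^2$ bound.

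**Step 5: part 1 of the lemma.** If $\theta$ has only $K$ entries, then $T_\theta=T_{\theta'}$. Otherwise $K=L$. Let $t_i,t_i'\in[0,1]$ be the normalized entries of $\theta$ and $\theta'$.

For $i>K$, the vectors $(t_i'^j-t_i^j)_{j\le K}$ have $\ell_\infty$ norm at most $1$, and their sum has norm at most $K+1$. The Steinitz lemma [20] states that vectors of norm at most $1$ in $\mathbb R^K$ with sum zero can be ordered so that all partial sums have norm at most $K$. Applying it after subtracting the mean, we obtain an order in which our partial sums have norm at most $3K+1$.

Change $t_i$ to $t_i'$ in this order, always adjusting the first $K$ entries to keep the moments equal to $y$. This leads from $T_\theta(y)$ to $T_{\theta'}(y)$.

Consider one step. Let $\xi$ consist of all entries other than the first $K$ and the current one. Its sum is at least $\sum_i\theta_i-(4K+2)(c+w)$, so (11) applies. Let $\Phi$ be the measure $P$ as a function of the other $K+1$ normalized entries. It is symmetric, and $\|\Phi\|_1\le2$ on the polydisc of radius $L^2$.

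For $|s|\le2$, let $\varphi(s)$ be the value of $\Phi$ when the current entry is $s$ and the first $K$ entries are adjusted. Their power sums are bounded by $(4K+5)^j$, so all $K+1$ entries have modulus at most $L^2/2$.

The Taylor terms of $\Phi$ of degree at most $K$ depend only on the first $K$ power sums of its arguments, and these do not depend on $s$. By Cauchy's estimate, the remaining terms have total norm at most $2^{1-K}$. Since $\varphi$ is holomorphic, $\|\varphi'\|_1\le2^{1-K}$ on $[0,1]$. Summing over all steps gives
$$\|T_\theta(y)-T_{\theta'}(y)\|_1\le2^{1-K}\sum_i(t_i+t_i')\le2^{1-K}(2/w+1)\le S^{-3}.\qquad∎$$

### 4. Proof of the upper bounds in Theorems 1 and 2

**Steps 1–4 of Algorithm 1.** A reading below the threshold in Step 1 certifies that $M(w/4)\le3\Lambda(Sw^2+w)$. So every scale used by the algorithm is admissible, and $|I|=\tilde{\mathcal O}(\sqrt S)$. By Lemmas 2 and 3, Steps 1–4 cost $\tilde{\mathcal O}(S^{3/4})$ queries.

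In the dense case, the tail lies in $[0,\nu_0]$ and contains all eigenvalues at most $\nu_0/2$. It is therefore a dense cell. In the light case, its mass is at most $5/(\Lambda S)$.

Call a list $\theta'$ in $[0,\nu_0]$ of length $n-|I|$ *consistent* if the following holds. In the dense case, its moments are within $1/10$ of the readings. In the light case, its mass is at most $5/(\Lambda S)$. The true tail is consistent, and every consistent list satisfies
$$\|P_{\theta'}-P_{\theta^0}\|_1=\mathcal O(1/L).\tag{12}$$
In the dense case this is Lemma 4. In the light case, both measures are concentrated on the empty partition.

**Theorem 1.** Let $\gamma=\epsilon-\epsilon'$, and let $S$ be $4\mathsf S_{\epsilon'}(\mathcal P)$, increased to a large constant if necessary. If $\gamma<1/S$, run the copy tester itself.

Otherwise, run $\mathrm{Sort}(\gamma\mu/160)$ on each $J_\mu$ with every $b$ selected. This costs $\tilde{\mathcal O}(S^{3/4}/\gamma)$ queries. It determines $|I|$ and locates every entry of the head $h$ to relative error $\gamma/8$. We obtain a list $\hat h$ with $\|\hat h-h\|_1\le\gamma/8$ in a suitable order.

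Accept if some state in $\mathcal P$ has spectrum $h'\cup\theta'$, where $\|h'-\hat h\|_1\le\gamma/8$ and $\theta'$ is consistent. Every state in $\mathcal P$ is accepted.

Conversely, suppose that we accept, and let $x=h'\cup\theta^0$. By (12), $P_x$ is $\mathcal O(1/L)$-close to $P_{h'\cup\theta'}$. By (1), the copy tester accepts the spectrum $x/\|x\|_1$ with probability greater than $1/3$. This spectrum is therefore within $\epsilon'$ of $\mathcal P$. Since $\|x-p\|_1\le\gamma/4$, the state $\rho$ is within $\epsilon'+\gamma/4<\epsilon$ of $\mathcal P$. ∎

**Theorem 2.** We may assume that $\delta$ is a small power of $2$. Take $S=\delta^{-2}$, so that $\nu_0=\delta$ is admissible for every state. Run Steps 2 and 4, and then $\mathrm{Sort}(\delta/32)$ with every $b$ selected.

Since $|J_\mu|\le4/\mu$, sorting $J_\mu$ costs $\tilde{\mathcal O}(\mu^{-1/2}/\delta)=\tilde{\mathcal O}(\delta^{-3/2})$ queries. This locates each entry of the head within $\delta$, and we report $0$ for each entry of the tail. Sorting the resulting list does not increase its $\ell_\infty$ error. ∎

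### 5. Proof of Theorem 3

Increase $S$ by a constant factor so that (1) applies, and run Steps 1–4. On each $J_\mu$, run $\mathrm{Sort}(w)$ for $w=\mu/32,\mu/64,\dots$, selecting those $b$ whose reading is at least $100\Lambda(Sw^2/\mu+1)$. As soon as $25\Lambda Sw^2\le\mu/8$, select every $b$ instead, and stop after that call.

Each nonempty group that is split off is a cell of width $5w$ with $c\ge\mu/8$. It is narrow at the last level and dense at the earlier ones. So the head is partitioned into cells $\theta^1,\dots,\theta^D$, where $D=\tilde{\mathcal O}(\sqrt S)$.

**Cost.** At every level, $\mu=\tilde{\mathcal O}(Sw^2)$. The number of particles present at the start of level $w$ is $\tilde{\mathcal O}(Sw)$. At the first level this follows from admissibility. Afterwards, each of the $\mathcal O(\mu/w)$ windows of the previous level retains only $\tilde{\mathcal O}(Sw^2/\mu)$ particles.

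- If $w\le S^{-5/6}$, use Lemma 3 with $\nu=\mu$. The cost is $\tilde{\mathcal O}(S^{3/4}\mu/w)=\tilde{\mathcal O}(S^{7/4}w)$.
- If $w>S^{-5/6}$, use $\nu=\max\{\mu,1/(Sw)\}$. There are $\tilde{\mathcal O}(1/\nu)$ particles, so the cost is $\tilde{\mathcal O}(\nu^{-1/2}/w)=\tilde{\mathcal O}(\sqrt{S/w})$.

Both bounds are $\tilde{\mathcal O}(S^{11/12})$.

**Estimator.** By Section II A, the acceptance probability is, up to negligible error,
$$\sum_{\lambda_0,\dots,\lambda_D}F(\lambda_0,\dots,\lambda_D)\prod_{b=0}^DP_{\theta^b}(\lambda_b),$$
where $F$ is known and takes values in $[0,1]$. Replace $\theta^0$ by a consistent list, which costs $\mathcal O(1/L)$ by (12), and sum over $\lambda_0$.

Read the moments of each other cell twice. Use the first reading to choose a real list $\theta'^b$, of the correct length and in the correct interval, whose moments are within $1/10$ of that reading. Add independent imaginary $\mathcal N(0,\sigma^2)$ noise to each coordinate of the second reading, and call the result $y^b$. The estimate is the real part of
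$$\sum_\lambda F(\lambda)\prod_{b=1}^DT_{\theta'^b}(y^b)(\lambda_b).$$

**Error.** Condition on the cells and on the lists $\theta'^b$. Also condition on each coordinate of $y^b-m(\theta^b)$ having modulus at most $1$, which fails with negligible probability. These coordinates remain independent and rotation invariant.

Let $G_b=T_{\theta^b}(y^b)=(1+g_b)P_{\theta^b}$. The mean value property of holomorphic functions gives $\mathbb E\,g_b=0$. Each realization of $g_b$ has mean zero under $P_{\theta^b}$, and its squared $L^2$ norm is at most $\kappa=\mathcal O(L^{-2})$ by Lemma 4.

Let $F=\sum_BF_B$ be the Hoeffding decomposition under $\prod_bP_{\theta^b}$. Then
$$\sum_\lambda F\prod_bG_b=\sum_{B\subseteq[D]}\Big\langle F_B,\prod_{b\in B}g_b\Big\rangle.$$
The term $B=\emptyset$ is the desired value. The other terms have mean zero and are uncorrelated, so the variance is at most
$$\sum_{B\ne\emptyset}\kappa^{|B|}\|F_B\|_2^2\le\kappa.$$
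For any bounded $F$, the same calculation bounds the root mean square of the whole sum by $\|F\|_\infty$.

Finally, Lemma 4 gives $T_{\theta'^b}(y^b)=G_b+\mathcal E_b$ with $\|\mathcal E_b\|_1\le S^{-3}$. Expand the product, and consider the term that uses $\mathcal E_b$ exactly for $b\in B$. Condition on the noise in those cells and sum over their partitions. The preceding bound shows that this term has root mean square at most $S^{-3|B|}$. All terms with $B\neq\emptyset$ together contribute at most $(1+S^{-3})^D-1=o(1)$. Chebyshev's inequality completes the proof. ∎
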